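\documentclass[pra,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hL}{\hat{\mathcal L}}

\begin{document}

\title{Limit cycles of the open quantum Hopfield network can retrieve extensively many patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The limit cycle of the open quantum Hopfield network has been proved to be stable for one pattern and infinitely many spins, in the region $3/2<\beta<1+8\Omega^2$ of inverse temperature $\beta$ and drive $\Omega$. We study the exact Lindblad dynamics of $N$ spins storing $p$ random patterns, with $p$ between a large constant and a small multiple of $N$. Under two conditions on the single-pattern cycle, we prove that, with probability $1-O(1/p)$, every pattern is retrieved from a corrupted cue as an oscillation lasting for a time at least $\exp(cN^{1/4})$. Apart from isolated temperatures, we verify the conditions in the whole region above at large $\Omega$, and near $\beta=3/2$ for every $\Omega>1/4$. The crosstalk between patterns pins the oscillation, and induces overlaps with the other patterns of total size of order $(p/N)^{1/6}$. With two patterns, in contrast, the network moves to the wrong one in a time of order $\sqrt N$.
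\end{abstract}

\maketitle

\section{Introduction}

An associative memory reconstructs a stored pattern from an imperfect copy. The standard example is the Hopfield neural network (NN) \cite{Hopfield}, in which $p$ patterns are written into the couplings of $N$ binary spins. Its importance rests on its extensive capacity: retrieval survives when the load $\alpha=p/N$ is a small positive constant \cite{Amit,Newman}.

Rotondo, Marcuzzi, Garrahan, Lesanovsky and M\"uller \cite{Rotondo} embedded this NN in a Lindblad dynamics with a transverse field $\Omega$. They found a phase with limit cycles (LCs), and proposed to regard it as a quantum retrieval phase. For $p=1$ they proved that the mean-field equations have a unique, stable LC when
\be
3/2<\beta<1+8\Omega^2 ,
\label{region}
\ee
where $\beta=1/T$. For several patterns, their evidence was mainly numerical.

Since then, the mean-field equations have been proved exact at fixed $p$ and fixed time as $N\to\infty$ \cite{FiorelliMF}, and the fluctuations around them have been described \cite{FiorelliFl}. LCs have been found in Potts and higher-order versions of the model \cite{Potts,Kimura}. The optimal capacity for stationary patterns has been computed by a Gardner-type calculation \cite{Bodeker}, and networks of about ten qubits have been simulated \cite{Torres}. These works do not decide whether the LCs of a large finite network act as memories. There is a real obstacle. As we recall in Sec.~\ref{sec:disc}, in the disorder-averaged equations the LC of a single pattern fails to be asymptotically stable for every $p\ge2$.

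Here we prove that the LCs nevertheless form an associative memory with extensive capacity (Theorem~\ref{main}). For $p_0\le p\le\alpha_0N$, with probability $1-O(1/p)$, the exact dynamics retrieves every pattern and keeps oscillating along it for a time $\exp(cN^{1/4})$. The theorem requires one coefficient of the single-pattern LC to be positive and another to be non-zero. Up to isolated values of $\beta$, we verify this in all of \eqref{region} when $\Omega$ is large, and near $\beta=3/2$ for every $\Omega>1/4$ (Proposition~\ref{regular}). In the remaining bounded part of \eqref{region} we have not determined the sign of the first coefficient. A lower bound on $p$ is necessary (Proposition~\ref{two}).

The closest classical result we know is Aonishi's study of phase oscillators with binary Hebbian patterns \cite{Aonishi}. He observed numerically that the exact patterns are neutrally stable for $p\le2$ and unstable for $p>2$, and obtained a positive capacity from a non-rigorous signal-to-noise analysis. LCs at extensive load have also been studied in classical NNs with non-reciprocal couplings \cite{Aguilera}. Lu\c{c}on and Poquet \cite{Lucon} used isochrons to follow classical mean-field systems along a cycle for long times, and we use isochrons too.

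\section{Methods}

\subsection{Open quantum Hopfield NNs and their read-out}

The pattern entries $\xi_i^\mu$ are independent uniform signs, and $\xi_i=(\xi_i^1,\dots,\xi_i^p)$. Set $J_{ij}=\xi_i\cdot\xi_j/N$ for $i\ne j$, $J_{ii}=0$, and $h_i=\sum_jJ_{ij}\sigma_j^z$. The state evolves by
\be
\dot\rho=-i[H,\rho]+\sum_{i,\pm}\Big(L_{i\pm}\rho L_{i\pm}^\dagger-\tfrac12\{L_{i\pm}^\dagger L_{i\pm},\rho\}\Big),
\label{lindblad}
\ee
with
\[
H=\Omega\sum_i\sigma_i^x,\qquad L_{i\pm}=\Gamma_\pm(h_i)\sigma_i^\pm,\qquad \Gamma_\pm=\sqrt{(1\pm F)/2},\qquad F(x)=\tanh\beta x .
\]
The sign in $\Gamma_\pm$ is the one that yields the equations of motion of Ref.~\cite{Rotondo}; it is also used in Refs.~\cite{Kimura,Torres}. We write $\omega=2\Omega$ and $\eps=\alpha^{1/6}$. The letters $c,C$ denote positive constants independent of $N$ and $p$, and $|\cdot|$ is the Euclidean norm.

The overlap vectors $s^{z,y}=N^{-1}\sum_j\xi_j\sigma_j^{z,y}$ do not commute. We read them out jointly with a Gaussian pointer, in the spirit of Ref.~\cite{Arthurs}. Define an isometry from the spin space into $L^2(\R^p)\otimes(\mathbb C^2)^{\otimes N}$ by
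\[
(V\psi)(x)=(N/\pi)^{p/4}e^{-N|x-s^z|^2/2}\psi ,
\]
and measure the commuting observables $x$ and $y=s^y$. The outcome $x$ is distributed as $s^z$ plus independent Gaussian noise of variance $1/(2N)$ per pattern. We write $z=(x,y)$ and $z_\mu=(x_\mu,y_\mu)$. A set $S\subset\R^{2p}$ has effect $E_S=V^\dagger1_S(x,y)V$ and probability $\Pr_\rho(S)=\Tr\rho E_S$. The read-out is not part of the dynamics.

We say that an operator is \emph{confined} to $S$ if it has the form $E_S\rho'E_S$ with $\rho'\ge0$ and $\Tr\rho'\le1$. Let $\mathfrak d(\rho,S)$ be the trace-norm distance from $\rho$ to these operators. Since $(1-E_S)^2\le1-E_S$, the Cauchy--Schwarz inequality gives the gentle measurement bound (cf.~Ref.~\cite{Winter})
\be
\mathfrak d(\rho,S)\le\|\rho-E_S\rho E_S\|_1\le2\,{\Pr}_\rho(S^c)^{1/2}\qquad(\rho\ge0,\ \Tr\rho\le1).
\label{gentle}
\ee

\subsection{Properties of the patterns}

The crosstalk of pattern $\mu$ is the vector $g$ with entries $g_\nu=N^{-1}\sum_j\xi_j^\mu\xi_j^\nu$ for $\nu\ne\mu$, and $g_\mu=0$. We write $x_\perp=(x_\nu)_{\nu\ne\mu}$, and $\E$ for the average over a uniform sign vector $\xi$.

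\begin{lemma}\label{disorder}
If $\alpha$ is small enough, then with probability at least $1-C/p$ the following hold for all $i$, $\mu$ and $v\in\R^p$:
\begin{gather}
\sum_j(\xi_j\cdot v)^2\le CN|v|^2,\qquad \sum_jJ_{ij}^4\le4p^2/N^3,\label{D1}\\
\alpha/2\le|g|^2\le2\alpha,\qquad \|g\|_4\le Cp^{-1/4}|g| .\label{D2}
\end{gather}
On the same event, whenever $|x_\mu|\le1/\eps$ and $|x_\perp|\le\eps^{3/4}$,
\be
\Big|\frac1N\sum_j\xi_jF(\xi_j\cdot x)-\E[\xi F(\xi\cdot x)]-F(x_\mu)g\Big|\le\eps^{7/2}.
\label{D3}
\ee
\end{lemma}

\begin{proof}
The first bound is the standard estimate for the norm of a random sign matrix, and fails with probability at most $2e^{-cN}$ \cite{Vershynin}. Given $\xi_i$, the variables $(\xi_i\cdot\xi_j)^4/p^2$, $j\neq i$, are independent, with mean at most $3$ and bounded moments. Given pattern $\mu$, the variables $\sqrt Ng_\nu$, $\nu\ne\mu$, are independent, with variance $1$ and bounded moments. Markov's inequality for the fourth powers of the centred sums gives the rest of \eqref{D1} and \eqref{D2}, with failure probability $C/N^2$ for each $i$ and $C/p^2$ for each $\mu$.

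As $F$ is odd, we may assume $\xi_j^\mu=1$ in \eqref{D3}. The component of the vector in \eqref{D3} along a unit vector $v$ is then the centred empirical mean of $(\xi_j\cdot v)[F(\xi_j\cdot x)-F(x_\mu)]$. These variables have subexponential norm at most $C\eps^{3/4}$. By Bernstein's inequality \cite{Vershynin}, the mean exceeds $\eps^{7/2}/4$ with probability at most $2\exp(-cp\,\eps^{-1/2})$. Take a $\frac12$-net for $v$ and an $\eps^4$-net for $x$. Together they have at most $(C/\eps^5)^p$ points, and the vector is $C$-Lipschitz in $x$ by \eqref{D1}. A union bound over the nets and over $\mu$ concludes the proof.
\end{proof}

\subsection{From the mean-field equations to the Lindblad dynamics}

For given patterns, the mean-field equations are $\dot z=b(z)$, where
\be
b(x,y)=\Big(\omega y-x+\frac1N\sum_j\xi_jF(\xi_j\cdot x),\ -\omega x-\frac y2\Big).
\label{mf}
\ee
The next lemma shows that a barrier which this flow cannot cross also confines the quantum system.

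\begin{lemma}\label{barrier}
Assume $p\le N$ and \eqref{D1}. There is $c_1=c_1(\beta,\Omega)>0$ with the following property. Let
\be
t_1\ge1,\qquad 1\le\ell\le c_1N^{1/4},\qquad t_1\ell^2(\alpha+\alpha^{1/2}N^{-1/4})\le c_1 .
\label{small}
\ee
For $0\le t\le t_1$, let $W_t:\R^{2p}\to[0,1]$ be smooth in $z$, continuous and piecewise smooth in $t$, and equal to $1$ outside a compact set. Suppose that
\[
(\partial_t+b\cdot\nabla)W_t\le0,\qquad \|D^kW_t\|\le\ell^k\quad(1\le k\le4),
\]
in the norm of multilinear forms. If $W_0=0$ on $S$ and $W_t=1$ outside $S'$, then every positive solution of \eqref{lindblad} with trace at most $1$ satisfies
\[
\max\big\{{\Pr}_{\rho(t)}(S'^c),\ \mathfrak d(\rho(t),S')\big\}\le\mathfrak d(\rho(0),S)+4e^{-N^{1/4}/4}.
\]
\end{lemma}

\begin{proof}
Put $\lambda=N^{1/4}$, $v_j=\xi_j/N$ and $\iota=|v_j|$, so that $N\iota^2=\alpha$. We may assume $\alpha\ell^2\le1$. We write $\simeq$ for equality up to an operator of norm $C\iota^2\ell^2$. By \eqref{D1},
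\[
\sum_j(v_j\cdot v)^2\le\frac CN|v|^2,\qquad\|J\|\le C,\qquad\sum_jJ_{ij}^2\le C\alpha,\qquad\sum_j|J_{ij}|\le C\sqrt p .
\]
We shall bound the growth of the expectation of $e^{\lambda W}$.

\emph{Step 1: lifting the generator.} Let $\vartheta_j=-2iv_j\cdot\nabla_x$. Then $V\sigma_j^z=\sigma_j^zV$ and $V\sigma_j^\pm=\hat\sigma_j^\pm V$, where $\hat\sigma_j^\pm=e^{\mp i\vartheta_j}\sigma_j^\pm$ also translates $x$ by $\pm2v_j$. Hence the Heisenberg generator maps $V^\dagger OV$ to $V^\dagger\hL(O)V$. Here
\[
\hL=i[H,\cdot\,]+\sum_L\mathcal D_L,\qquad \mathcal D_L(O)=L^\dagger OL-\tfrac12\{L^\dagger L,O\},
\]
and from now on $H$ and the $L$'s are built from $\hat\sigma^\pm_j$.

\emph{Step 2: commutators.} We work in the basis in which $x$ and all $\sigma_j^y$ are diagonal, and $\sigma_j^z$ flips $\sigma_j^y$. For a diagonal operator $U$ put $\Delta_jU=U-\sigma_j^zU\sigma_j^z$, so that $[U,\sigma_j^z]=(\Delta_jU)\sigma_j^z$. If $U=U(x,y)$, then $\Delta_jU=U(x,y)-U(x,y-2\sigma_j^yv_j)$. Taylor's formula and the Schur test give
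\be
\Big(\sum_j(\Delta_jU)^2\Big)^{1/2}\le\frac{C}{\sqrt N}\big(\|DU\|+\alpha\|D^2U\|\big),\qquad
\|[h_i,U]\|\le C\iota\big(\|DU\|+\alpha\|D^2U\|\big).
\label{single}
\ee
We claim that
\be
[h_i,[h_i,W]]=\sum_{j,k}J_{ij}J_{ik}(\Delta_j\Delta_kW)\sigma_j^z\sigma_k^z\simeq0 .
\label{double}
\ee
The terms $j=k$ have total norm at most $C(\sum_jJ_{ij}^4)^{1/2}\ell/\sqrt N\le C\iota^2\ell$. For $j\ne k$,
\begin{gather*}
\Delta_j\Delta_kW=4\sigma_j^y\sigma_k^y\,D_y^2W(x,y-2\sigma_j^yv_j)[v_j,v_k]+r_{jk},\\
|r_{jk}|\le C\big(|D_y^3W[v_j,v_j,v_k]|+|D_y^3W[v_j,v_k,v_k]|+\iota^4\ell^4\big).
\end{gather*}
The third derivatives may be evaluated at either of the two configurations joined by $\sigma_j^z\sigma_k^z$. The row and column sums of the remainder are therefore at most
\[
C\sqrt p\,\sqrt\alpha\,\iota^2\ell^3N^{-1/2}+Cp\,\iota^4\ell^4=C\iota^2\ell^2(\alpha\ell+\alpha^2\ell^2).
\]
In the main term we restore the summands $j=k$, at a cost $C\alpha\iota^2\ell^2$. It becomes $-4\sum_{\mu,\nu}B_\mu(\partial_{y_\mu}\partial_{y_\nu}W)B_\nu$, with $B=\sum_jJ_{ij}v_j\sigma_j^x$. Since $\sum_\mu B_\mu^2\le C\iota^2$, \eqref{double} follows.

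For $\Gamma=\Gamma_\pm$, the derivative $\Gamma'$ is analytic and exponentially decaying in a strip, so its Fourier transform decays exponentially. Fourier inversion and Duhamel's formula give, for bounded self-adjoint $h$ and bounded $O$,
\be
\|[\Gamma(h),O]\|\le C\|[h,O]\|,\qquad \|[\Gamma(h),O]-\Gamma'(h)[h,O]\|\le C\|[h,[h,O]]\| .
\label{calculus}
\ee
They also give $\|\Gamma(h+O)\|\le C$ for $\|O\|\le c$, because $\|e^{ik(h+O)}-e^{ikh}\|\le e^{|k|\|O\|}-1$.

Put $P_j=v_j\cdot\nabla_xW$ and $Q_j=v_j\cdot\nabla_yW$, so that $\sum_j(P_j^2+Q_j^2)\le C\ell^2/N$. Up to $\simeq$, both commute with the Pauli matrices of spin $j$ and with $e^{\pm i\vartheta_j}$. By \eqref{single} and \eqref{calculus}, the same holds with $h_j$ and $\Gamma(h_j)$. Taylor's formula gives
\be
[W,O]\simeq P_j[\sigma_j^z,O]+Q_j[\sigma_j^y,O]\qquad\text{for }O=\hat\sigma_j^\pm,\ \sigma_j^z .
\label{local}
\ee
For a jump operator $L=\Gamma\hat\sigma$ at site $j$ we have the identity
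\[
\mathcal D_L(W)=\tfrac12\{\Gamma^2,\mathcal D_{\hat\sigma}(W)\}-\tfrac12\hat\sigma^\dagger[\Gamma,[\Gamma,W]]\hat\sigma-\tfrac14[\Gamma^2,[\hat\sigma^\dagger\hat\sigma,W]].
\]
The last two terms are $\simeq0$ by \eqref{double}--\eqref{local}. We evaluate the first term and $i[H,W]$ by \eqref{local}, and sum over $j$. With $q=x-s^z$, the symmetric operator $\mathcal R=\hL(W)-b\cdot\nabla W$ is
\begin{align}
\mathcal R={}&(\nabla_xW+\omega\nabla_yW)\cdot q+\sum_jP_j[F(h_j)-F(\xi_j\cdot x)]-\omega\sum_jP_j\sigma_j^x\sin\vartheta_j\nonumber\\
&+\omega\sum_j(P_j\sigma_j^y-Q_j\sigma_j^z)(\cos\vartheta_j-1)+O(\alpha\ell^2).
\label{rest}
\end{align}
Here $h_j=\xi_j\cdot x-q_j-\alpha\sigma_j^z$, where $q_j=\xi_j\cdot q$.

The same estimates give $[W,L]\simeq O_1P_j+O_2Q_j+O_3[W,h_j]$ with $\|O_k\|\le C$. Since $\sum_j\|[W,h_j]\Phi\|^2\le\|J\|^2\sum_k\|(\Delta_kW)\Phi\|^2$ for every $\Phi$, we obtain
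\be
\sum_L[W,L]^\dagger[W,L]\le C\ell^2/N .
\label{carre}
\ee

\emph{Step 3: exponentiation.} For complex $s$ with $|s|\le c/(\iota\ell)$, the Schur test shows that
\[
e^{sW}h_ie^{-sW}-h_i=\sum_jJ_{ij}(e^{s\Delta_jW}-1)\sigma_j^z
\]
has norm at most $C|s|\iota\ell$. Hence $e^{sW}\Gamma(h_i)e^{-sW}$ is bounded by $C$ on this disc, and so is $e^{sW}\hat\sigma_i^\pm e^{-sW}$. The entire function $e^{-sW}\hL(e^{2sW})e^{-sW}$ is thus bounded there by $CN$. Its Taylor series begins with $2s\hL(W)+2s^2\sum_L[W,L]^\dagger[W,L]$. Cauchy's estimate at $s=\lambda/2$, together with \eqref{carre}, gives
\be
e^{-\lambda W/2}\hL(e^{\lambda W})e^{-\lambda W/2}\le\lambda\big[b\cdot\nabla W+\mathcal R+C\lambda\ell^2/N+C(\alpha\ell^2)^{3/2}\big].
\label{tilt}
\ee

\emph{Step 4: the pointer noise.} Let $\Pi=VV^\dagger$ and $a=q+\nabla_x/N$. The components of $a$ are annihilation operators whose common kernel is the range of $\Pi$, and
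\[
\|q\Phi\|^2+N^{-2}\|\nabla_x\Phi\|^2=\|a\Phi\|^2+\alpha\|\Phi\|^2,\qquad\|(1-\Pi)\Phi\|^2\le\tfrac N2\|a\Phi\|^2 .
\]
The Cauchy--Schwarz inequality in \eqref{rest} therefore yields
\be
|\langle\Phi_1,\mathcal R\Phi_2\rangle|\le C\ell\|\Phi_1\|\big(\|a\Phi_2\|+\sqrt\alpha\|\Phi_2\|\big).
\label{crude}
\ee
On the range of $\Pi$ there is a cancellation:
\be
\|\Pi\mathcal R\Pi\|\le C\alpha\ell^2 .
\label{vacuum}
\ee
To see this, take a unit vector $\Psi=\Pi\Psi$. In this state each $q_j$ and each $\vartheta_j$ is a centred Gaussian variable of variance at most $2\alpha$. Linearising \eqref{rest} in these variables thus costs $O(\alpha\ell)$. It leaves $M\cdot q-\omega\sum_jP_j\sigma_j^x\vartheta_j$, where
\[
M=\nabla_xW+\omega\nabla_yW-\sum_jP_jF'(\xi_j\cdot x)\xi_j .
\]
Since $q\Psi=-\nabla_x\Psi/N$, integration by parts gives
\[
\mathrm{Re}\langle\Psi,M\cdot q\Psi\rangle=\langle\Psi,(\mathrm{div}_xM)\Psi\rangle/(2N)=O(\alpha\ell^2).
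\]
Next, $\vartheta_j\Psi=2iq_j\Psi$. For $O_j=\frac12\{P_j,\sigma_j^x\}\simeq P_j\sigma_j^x$ this gives $\mathrm{Re}\langle\Psi,O_j\vartheta_j\Psi\rangle=i\langle\Psi,[O_j,q_j]\Psi\rangle$. Moreover
\[
[O_j,q_j]=-[O_j,h_j+\alpha\sigma_j^z]\simeq2i\alpha P_j\sigma_j^y .
\]
The sum over $j$ is $O(\alpha\ell^2)$, which proves \eqref{vacuum}.

Now let $\Phi=e^{\pm\lambda W/2}\Psi$ with $\Psi=\Pi\Psi$. From $a\Psi=0$ we get
\[
a\Phi=\pm\frac\lambda{2N}(\nabla_xW)\Phi+\sum_jv_j\sigma_j^z\big(e^{\mp\lambda\Delta_jW/2}-1\big)\Phi .
\]
By \eqref{single},
\be
\|a\Phi\|\le C\lambda\ell N^{-1}\|\Phi\|,\qquad\|(1-\Pi)\Phi\|\le C\lambda\ell N^{-1/2}\|\Phi\|\le\tfrac14\|\Phi\| .
\label{angle}
\ee
Split $\Phi$ into $\Pi\Phi$ and $(1-\Pi)\Phi$. Equations \eqref{crude}--\eqref{angle} and the symmetry of $\mathcal R$ give
\be
|\langle\Phi,\mathcal R\Phi\rangle|\le C\ell^2(\alpha+\alpha^{1/2}N^{-1/4})\|\Phi\|^2 .
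\label{Rbound}
\ee

\emph{Step 5: conclusion.} Let $I(t)=\Tr\rho(t)V^\dagger e^{\lambda W_t}V$. By \eqref{tilt} and \eqref{Rbound},
\[
\dot I\le C\lambda\ell^2(\alpha+\alpha^{1/2}N^{-1/4})I .
\]
For small $c_1$ this implies $I(t)\le e^{\lambda/2}I(0)$.

We next show that $\|e^{\lambda W/2}\Pi e^{-\lambda W/2}\|\le2$. Given $\Xi$, put $\Phi=e^{\lambda W/2}\Pi\Xi$. The operator $\Pi e^{-\lambda W/2}\Pi$ is invertible on the range of $\Pi$. So there is $\Phi'=e^{-\lambda W/2}\Psi'$ with $\Psi'=\Pi\Psi'$ and $\Pi\Phi'=\Pi\Phi$. By \eqref{angle},
\[
\tfrac78\|\Phi'\|\|\Phi\|\le|\langle\Phi',\Phi\rangle|=|\langle\Psi',\Xi\rangle|\le\|\Phi'\|\,\|e^{\lambda W/2}\Xi\| ,
\]
as required.

Since $VE_S=\Pi1_SV$ and $W_0=0$ on $S$, it follows that $I(0)\le4$ when $\rho(0)$ is confined to $S$. In that case $\Pr_{\rho(t)}(S'^c)\le4e^{-\lambda/2}$, and \eqref{gentle} bounds $\mathfrak d(\rho(t),S')$. The general case follows because the evolution contracts the trace norm.
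\end{proof}

\section{Results}

\subsection{Mean-field solution for one pattern}

For $p=1$, Eq.~\eqref{mf} is the planar field $f(x,y)=(\omega y-x+F(x),-\omega x-y/2)$. It is equivalent to
\be
\ddot x+d\,\dot x+G=0,\qquad k=F'(x),\quad d=\tfrac32-k,\quad G=(\omega^2+\tfrac12)x-\tfrac12F(x).
\label{lienard}
\ee
In the region \eqref{region} we have $G'=\omega^2+(1-k)/2>0$. There, Li\'enard's theorem gives a unique periodic orbit $\gamma(t)$, which attracts every non-zero solution \cite{Rotondo,Perko}. Let $\tau$ be its period, and let a bar denote the average over one period. By symmetry $\gamma(t+\tau/2)=-\gamma(t)$. Also $|\gamma|\le2$, because
\be
\tfrac{\mathrm d}{\mathrm dt}\tfrac12(x^2+y^2)=-x^2-\tfrac12y^2+xF(x).
\label{radial}
\ee

The LC is hyperbolic, by an argument that is classical for the van der Pol equation \cite{Coppel}. Let $U(x)=\int_0^xG$ and $\mathcal E=\dot x^2/2+U$, so that $\dot{\mathcal E}=-d\dot x^2$. Let $U_0$ be the value of $U$ at the zeros $\pm x_0$ of $d$. The minimum of $\mathcal E$ on $\gamma$ is attained on entering the strip $|x|<x_0$, where $\dot x\ne0$. Hence $\mathcal E>U_0$ on $\gamma$. Averaging the derivative of $\log(\mathcal E-U_0)$ gives
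\[
\bar d=\overline{d\,(U-U_0)/(\mathcal E-U_0)}>0 .
\]
It follows that $\tau$ is analytic in $\beta$. It also follows that there are smooth phase and amplitude coordinates $(\Theta,A):\R^2\setminus\{0\}\to(\R/\tau\mathbb Z)\times\R$ with
\be
f\cdot\nabla\Theta=1,\qquad f\cdot\nabla A=-\bar dA,\qquad (\Theta,A)(\gamma(t))=(t,0).
\label{iso}
\ee
Near $\gamma$ they come from the isochrons \cite{Guckenheimer} and the linearisation of the return map. The flow, which is complete, extends them to a global diffeomorphism.

Write $\mathbf Z=(Z,Z_y)=\nabla\Theta(\gamma(t))$. This is the periodic solution of $\dot{\mathbf Z}=-Df^{\mathsf T}\mathbf Z$ with $\mathbf Z\cdot\dot\gamma=1$. Along $\gamma$, define
\be
K_0=ZF(x),\qquad K_3=F''(x)\,\dot x^2\dot Z,\qquad \kappa_0=\overline{K_0},\qquad\kappa_3=\overline{K_3}.
\ee
We call a point $(\beta,\Omega)$ of \eqref{region} \emph{regular} if $\kappa_0\ne0$ and $\kappa_3>0$.

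\subsection{Regular part of the phase diagram}

\begin{proposition}\label{regular}
For every $\Omega>1/4$, the zeros of $\kappa_0$ in the interval $3/2<\beta<1+8\Omega^2$ are isolated, and $\kappa_3>0$ when $\beta$ is close enough to $3/2$. There is $\Omega_*$ such that $\kappa_3>0$ on the whole interval whenever $\Omega\ge\Omega_*$.
\end{proposition}

\begin{proof}
Put $\omega_0^2=\omega^2-1/4$, $\tilde G=Z/2-\omega Z_y$ and $w=Z\dot x$. The adjoint equation and its normalisation become
\be
\dot Z=dZ-\tilde G,\qquad\dot{\tilde G}=G'Z,\qquad \omega_0^2w+G\tilde G+\tfrac12(\dot x\tilde G-ZG)=\omega^2 .
\label{adjoint}
\ee
In particular $\dot w=-\dot x\tilde G-ZG$. Averaging the derivatives of $\mathbf Z\cdot\gamma$, $G\tilde G$ and $\dot{\mathbf Z}\cdot\ddot\gamma$ gives, respectively,
\be
\overline{Z(F-xF')}=0,\qquad\overline{k\dot w}=0,\qquad\overline{\dot k\dot x\dot Z}=\overline{\dot k\ddot xZ}.
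\label{orth}
\ee
The last identity shows that $2\kappa_3=\overline{\dot k\dot w}=-\overline{k\ddot w}$, that is,
\be
2\kappa_3=\overline{k\,[\,2G'w-2G\tilde G-d(\dot x\tilde G-ZG)\,]}.
\label{k3}
\ee
For the claims on $\kappa_3$, it suffices to show that every sequence of points of \eqref{region} of one of the following two types has a subsequence on which $\kappa_3>0$.

\emph{Type 1: either $\omega\to\infty$ with $\beta$ bounded, or $\beta\downarrow3/2$ with $\omega>1/2$ fixed.} Let $r=\max_\gamma|x|$. In the second case $r\to0$. Indeed, at $\beta=3/2$ the Lyapunov function $\mathcal E$ makes the origin globally asymptotically stable, and the cycles stay in a fixed disc. In both cases, therefore, $d/\omega_0\to0$ and $G'/\omega_0^2\to1$ uniformly on $|x|\le r$.

In the time $\theta=\omega_0t$, Eqs.~\eqref{lienard} and \eqref{adjoint} thus tend to harmonic oscillators. We get $\omega_0\tau\to2\pi$ and, starting from a maximum, $x/r\to\cos\theta$ in $C^1$. Pass to a subsequence on which $\beta r$ converges. Then $(F-xF')/(\beta r)^3$ and $-F''/(\beta^3r)$ converge uniformly to odd functions of $\cos\theta$ which have the sign of $\cos\theta$. The first identity in \eqref{orth} now fixes the phase of $Z$:
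\[
Z=-B[\sin\theta+o(1)],\qquad\tilde G=B\omega_0[\cos\theta+o(1)],\qquad\dot Z=-B\omega_0[\cos\theta+o(1)] .
\]
The normalisation in \eqref{adjoint} reads $Br\omega_0^3(1+o(1))=\omega^2$, so $B>0$. Hence a positive multiple of $K_3$ converges to a function that is positive almost everywhere, and $\kappa_3>0$ eventually.

\emph{Type 2: $\beta\to\infty$.} By \eqref{region}, $\omega\to\infty$ as well. On a fixed annulus, $f$ is a rotation at frequency $\omega$ plus a bounded field. By \eqref{radial}, one turn at radius $r$ changes $r^2/2$ by $(2\pi/\omega)(-3r^2/4+2r/\pi+o(1))$. This changes sign at $r_*=8/(3\pi)$. By uniqueness, $\gamma$ tends to the circle of radius $r_*$.

Where $|x|\le r_*/2$ we have $|\dot x|\ge c\omega$, and elsewhere $k$ is bounded. Thus $\int_0^\tau k\,\mathrm dt=O(1/\omega)$, and $\mathbf Z$ also rotates uniformly, up to a relative error $o(1)$. Since $F-xF'\to\mathrm{sign}\,x$ boundedly, \eqref{orth} and $\mathbf Z\cdot\dot\gamma=1$ give $\mathbf Z=\dot\gamma/(\omega r_*)^2+o(1/\omega)$.

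Shift time so that $x(0)=0$. All terms in \eqref{k3} have period $\tau/2$, so we restrict to $|t|\le\tau/4$. Let $\langle\cdot\rangle$ be the mean over this interval with normalised weight $k\,\mathrm dt$. On the interval,
\[
c\omega|t|\le|x|\le C\omega|t|,\qquad |G|\le C\omega^3|t|,\qquad|\tilde G-\tilde G(0)|\le C\omega|t| .
\]
Therefore $\langle|t|^n\rangle=O((\beta\omega)^{-n})$ for $n=1,2$, and $\langle|w-1|\rangle\to0$. Moreover
\[
\langle k\rangle=(1+o(1))\frac{\int_\R F'^2\,\mathrm dx}{\int_\R F'\,\mathrm dx}=(\tfrac23+o(1))\beta .
\]
The identity $\langle\dot w\rangle=0$ gives $\tilde G(0)=O(1/\beta)$. Hence $\langle G\tilde G\rangle=O(\omega^2/\beta^2)$ and $\langle d(\dot x\tilde G-ZG)\rangle=O(\omega)$. On the other hand, $\beta<1+2\omega^2$ gives
\[
\langle G'w\rangle=\omega^2-\beta/3+o(\omega^2)\ge(\tfrac13-o(1))\omega^2 .
\]
By \eqref{k3}, $\kappa_3>0$ eventually.

\emph{The zeros of $\kappa_0$.} The first variation of the period is $\partial_\beta\tau=-\int_0^\tau Z\,\partial_\beta F\,\mathrm dt$. Since $\beta\partial_\beta F=xF'$, \eqref{orth} gives
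\be
\kappa_0=-\beta\,\partial_\beta\log\tau .
\label{k0}
\ee
By analyticity, it is enough to show that $\tau$ is not constant in $\beta$. We have seen that $\tau\to2\pi/\omega_0$ as $\beta\downarrow3/2$. With $\mathcal F=3x/2-F(x)$, Eq.~\eqref{lienard} reads $\ddot x+\omega_0^2x+\dot{\mathcal F}+\mathcal F/2=0$. In terms of the Fourier coefficients $\hat x_n$ of $x$ at the frequencies $\nu_n=2\pi n/\tau$, the identity $\overline{\mathcal F\dot x}=0$ becomes
\[
\sum_n|\hat x_n|^2\,\frac{\nu_n^2(\nu_n^2-\omega_0^2)}{\nu_n^2+1/4}=0 .
\]
If $\tau=2\pi/\omega_0$, this forces $\hat x_n=0$ for $|n|\ge2$. Then $\mathcal F$ is constant along $\gamma$, which is impossible.
\end{proof}

\subsection{Retrieval at extensive load}

We can now state the main result. For a pattern $\mu$ with crosstalk $g$, define
\be
\varphi^*=\Big(\frac{\kappa_0}{\kappa_3|g|^2}\Big)^{1/3}g ,
\label{pinned}
\ee
using the real cube root. By \eqref{D2}, $|\varphi^*|$ is of order $\eps=(p/N)^{1/6}$.

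\begin{theorem}\label{main}
Let $(\beta,\Omega)$ be regular, $0<m_0<1$ and $0<\delta<\tau/8$. There are $p_0,\alpha_0,c,C>0$, depending only on these parameters, such that for $p_0\le p\le\alpha_0N$ the following holds with probability at least $1-C/p$ over the patterns.

Take any pattern $\mu$ and any $\sigma^z$ configuration whose overlaps $m_\nu$ satisfy
\be
|m_\mu|\ge m_0,\qquad\Big(\sum_{\nu\ne\mu}m_\nu^2\Big)^{1/2}\le c\,\eps .
\label{cue}
\ee
Let $\rho(t)$ be the solution of \eqref{lindblad} started from it, and let $C\eps^{-2}\le t\le\exp(cN^{1/4})$.

(i) \emph{Retrieval.} With probability at least $1-\exp(-cN^{1/4})$, the read-out of $\rho(t)$ satisfies
\be
|z_\mu-\gamma(\theta)|\le\delta,\qquad\Big(\sum_{\nu\ne\mu}|z_\nu-\varphi_\nu^*\dot\gamma(\theta)|^2\Big)^{1/2}\le\delta\eps,\qquad\text{where }\theta=\Theta(z_\mu).
\label{retrieval}
\ee

(ii) \emph{Oscillation.} Fix $\theta_0$ and $0\le s\le c\eps^{-2}$. Let $S$ be the event that $\Theta(z_\mu)$ lies within $\delta$ of $\theta_0$. Evolve the unnormalised filtered state $E_S\rho(t)E_S$ for a further time $s$. Its weight outside the event that $\Theta(z_\mu)$ lies within $2\delta$ of $\theta_0+s$ is at most $\exp(-cN^{1/4})$.
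\end{theorem}

By \eqref{D1} and \eqref{D2}, condition \eqref{cue} holds for every configuration within Hamming distance $c'\alpha^{1/3}N$ of the pattern, for some $c'>0$. It also holds with high probability if each spin of the pattern is flipped independently with a fixed probability below $(1-m_0)/2$, since the other overlaps then have total size $O(\eps^3)$.

\begin{proof}
We work on the event of Lemma~\ref{disorder} and take $\mu=1$. We first find slow variables for the flow of $b$, then a Lyapunov function, and finally barriers to which Lemma~\ref{barrier} applies. Dots denote derivatives along $b$.

Write $u=(z_\nu)_{\nu\ge2}$. Let $A_0\ge1$ bound $|A|$ on the annulus $m_0/2\le|z_1|\le2$, and put
\[
\mathcal U=\{|A(z_1)|\le2A_0,\ |u|\le M\eps\},
\]
with a constant $M$ fixed below.

\emph{Step 1: slow variables.} Let $\xi=(\xi_\nu)_{\nu\ge2}$ be uniform signs, and $\zeta=(\zeta_x,\zeta_y)=\sum_{\nu\ge2}\xi_\nu z_\nu$. Let $\mathsf P$ be the orthogonal projection in $L^2$ onto the span of $1$ and the $\xi_\nu$. Khintchine's inequality gives $\|\zeta\|_{L^n}\le C_n|u|$ and $\|\mathsf PX\|_{L^n}\le C_n\|X\|_{L^2}$. Bessel's inequality gives $|\E[\xi X]|\le\|X\|_{L^2}$. These bounds make all the estimates below uniform in $p$.

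By \eqref{D3}, the equations of motion on $\mathcal U$ are
\be
\dot z_1+\dot\zeta=\mathsf Pf(z_1+\zeta)+F(x_1)(\xi\cdot g)\,e+O_{L^2}(\eps^{7/2}),\qquad e=(1,0).
\label{proj}
\ee
In particular $\dot z_1=f(z_1)+O(\eps^2)$, and $\dot z_\nu=Df(z_1)z_\nu$ up to errors of total norm $O(\eps^2)$. Put $\theta=\Theta(z_1)$, $A=A(z_1)$ and $\eta_\nu=\nabla A(z_1)\cdot z_\nu$. Equation \eqref{iso} and its derivative give
\be
\dot\theta=1+O(\eps^2),\qquad\dot A=-\bar dA+O(\eps^2),\qquad\dot\eta=-\bar d\eta+O(\eps^2).
\label{fast}
\ee
The remaining $p-1$ coordinates are
\[
\varphi=\E\big[\xi\big(\nabla\Theta(z_1)\cdot\zeta+\tfrac16D^3\Theta(z_1)[\zeta,\zeta,\zeta]\big)\big].
\]

To differentiate $\varphi$ at a given point, choose a smooth compactly supported function $\tilde\Theta$ that equals a real lift of $\Theta$ on a disc of fixed radius about $z_1$. Even powers of $\zeta$ are orthogonal to $\xi$. So $\varphi$ differs from $\E[\xi\tilde\Theta(z_1+\zeta)]$ by a fourth-order Taylor remainder, whose time derivative is $O(\eps^4)$. Next, $\nabla\tilde\Theta\cdot f=1$ at $z_1+\zeta$ outside an event of probability $O(\eps^8)$, and $\E\xi=0$. Hence \eqref{proj} gives
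\[
\dot\varphi=-\E\big[\xi\,\nabla\tilde\Theta(z_1+\zeta)\cdot(1-\mathsf P)f(z_1+\zeta)\big]+\partial_x\Theta(z_1)F(x_1)\,g+O(\eps^{7/2}).
\]
Here $(1-\mathsf P)f(z_1+\zeta)=\frac12F''(x_1)(\zeta_x^2-\E\zeta_x^2)\,e+O_{L^4}(\eps^3)$. The constant term $\nabla\Theta(z_1)$ contributes exactly zero, because $\mathsf P\xi=\xi$. We are left with
\be
\dot\varphi=-\tfrac12F''(x_1)\,\E\big[\xi\,(\nabla\partial_x\Theta(z_1)\cdot\zeta)(\zeta_x^2-\E\zeta_x^2)\big]+\partial_x\Theta(z_1)F(x_1)\,g+O(\eps^{7/2}).
\label{slow1}
\ee

Put $\Delta=|A|+|\eta|/\eps+\sqrt\eps$. Inverting the coordinates $(\Theta,A)$ gives $z_1=\gamma(\theta)+O(\Delta)$, and $z_\nu=\varphi_\nu\dot\gamma(\theta)$ up to errors of total norm $O(\eps\Delta)$. A direct computation gives
\[
\tfrac12\E\big[\xi_\nu(\xi\cdot\varphi)\big((\xi\cdot\varphi)^2-|\varphi|^2\big)\big]=(|\varphi|^2-\varphi_\nu^2)\varphi_\nu=:\mathcal N_\nu(\varphi).
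\]
Thus \eqref{slow1} becomes $\dot\varphi=-K_3(\theta)\mathcal N(\varphi)+K_0(\theta)g+O(\eps^3\Delta)$. Let $I_0$ and $I_3$ be periodic primitives of $K_0-\kappa_0$ and $K_3-\kappa_3$, and set
\[
\tilde\varphi=\varphi+I_3(\theta)\mathcal N(\varphi)-I_0(\theta)g .
\]
Then $\tilde\varphi=\varphi+O(\eps^3)$ and
\be
\dot{\tilde\varphi}=-\kappa_3\,\mathcal N(\tilde\varphi)+\kappa_0\,g+O(\eps^3\Delta).
\label{slow}
\ee

\emph{Step 2: pinning.} Put $\psi=\tilde\varphi/|\varphi^*|$ and $n=\varphi^*/|\varphi^*|$. Then $\dot\psi=\kappa_3|\varphi^*|^2[n-\mathcal N(\psi)+O(\Delta)]$. Define
\[
Y_1=A^2,\qquad Y_2=|\eta|^2/\eps^2,\qquad Y_3=|\psi-n|^2 .
\]
Suppose that $Y=Y_3\le3/2$, and write $\psi-n=rn+n'$ with $n'\perp n$. Since $\|n\|_4\le Cp^{-1/4}$ by \eqref{D2}, H\"older's inequality gives
\[
\sum_\nu(\psi_\nu-n_\nu)\psi_\nu^3\le\|n'\|_4^4+Cp^{-1/4}\le Y(Y-r^2)+Cp^{-1/4}.
\]
Also $(\psi-n)\cdot(n-|\psi|^2\psi)=-Y-2r^2-3rY-Y^2$. Adding the two and maximising over $r$,
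\[
(\psi-n)\cdot(n-\mathcal N(\psi))\le-Y+\frac{9Y^2}{4(2+Y)}+Cp^{-1/4}\le-\frac Y{28}+Cp^{-1/4}.
\]
Together with \eqref{fast}, this shows that on $\mathcal U\cap\{Y_3\le3/2\}$
\be
\dot Y_{1,2}\le-2\bar d\,Y_{1,2}+C\eps,\qquad
\dot Y_3\le\eps^2\big[-2c_2Y_3+C(\sqrt{Y_1}+\sqrt{Y_2}+\sqrt\eps+p^{-1/4})\big],
\label{lyap}
\ee
for some $c_2>0$. The region $Y_3\le3/2$ contains a neighbourhood of $\psi=0$, where the cue lies.

\emph{Step 3: barriers.} For $\mathbf r=(r_1,r_2,r_3)$ let $\mathcal B(\mathbf r)=\{z\in\mathcal U:Y_i\le r_i,\ i=1,2,3\}$. The vector $u$ is a bounded linear function of $\eta$ and of $(\nabla\Theta(z_1)\cdot z_\nu)_\nu=\tilde\varphi+O(\eps^3)$. We can therefore fix $M$ so that, for small $\eps$, $|u|\le M\eps/2$ on $\mathcal B(2A_0^2,2,3/2)$.

Let $\chi$ be smooth and non-increasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[1.1,\infty)$. Given thresholds $\mathbf r(t)$ with $1.1\,\mathbf r(t)\le(2A_0^2,2,3/2)$, put
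\be
W_t=1-\prod_i\chi\big(Y_i/r_i(t)\big)\ \text{ on }\mathcal U,\qquad W_t=1\ \text{ elsewhere}.
\label{W}
\ee
This function is smooth. It vanishes on $\mathcal B(\mathbf r(t))$ and equals $1$ outside $\mathcal B(1.1\,\mathbf r(t))$. It satisfies $(\partial_t+b\cdot\nabla)W_t\le0$ provided that, for each $i$,
\be
\dot Y_i/Y_i\le\dot r_i/r_i\quad\text{on }\mathcal B(1.1\,\mathbf r)\cap\{Y_i\ge r_i\}.
\label{admissible}
\ee
The derivatives of $A$, $\eta$ and $\tilde\varphi$ up to order four are bounded on $\mathcal U$, uniformly in $p$. If the $r_i$ are bounded below, we may thus take $\ell=C/\eps$. Since $\eps\ge N^{-1/6}$, for $t_1\le C\eps^{-2}$ we have
\[
\ell\le CN^{1/6},\qquad t_1\ell^2(\alpha+\alpha^{1/2}N^{-1/4})\le C(\eps^2+N^{-1/12}).
\]
So \eqref{small} holds when $\alpha_0$ is small.

Choose $r_3^*$ small, then $r_1^*=r_2^*$ much smaller than $(r_3^*)^2$, and finally $p_0$ large and $\alpha_0$ small. Then $\mathcal B(1.21\,\mathbf r^*)$ is contained in the set \eqref{retrieval}. By \eqref{lyap}, condition \eqref{admissible} holds for the following two schedules.

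(a) Start from $\mathbf r=(A_0^2,1,1.2)$. Let $r_1$ and $r_2$ decay at the exponential rate $\bar d$, each stopping at its target $r_i^*$. This takes a bounded time. Meanwhile let $r_3$ grow at the rate $C\eps^2$, so that it stays below $1.3$. Then let $r_3$ decay to $r_3^*$ at the rate $c_2\eps^2$. The total duration is at most $C\eps^{-2}$.

(b) Take $\mathbf r(t)=1.1\,e^{-c_2\eps^2t}\,\mathbf r^*$, until it reaches $\mathbf r^*$.

\emph{Step 4: iteration.} In the initial state, $x-m$ is Gaussian, and $y=N^{-1}\sum_j\xi_j\sigma_j^y$ with independent uniform signs $\sigma_j^y$. By \eqref{D1}, every unit-vector projection of $(x-m,y)$ is subgaussian with variance $C/N$. A net argument shows that, for any fixed $c>0$, its norm exceeds $c\eps$ with probability at most $C^pe^{-c'N\eps^2}\le e^{-c''N^{2/3}}$. If $c$ in \eqref{cue} is small, the read-out therefore lies in $\mathcal B(A_0^2,1,1.2)$ up to this probability. By \eqref{gentle}, $\rho(0)$ is correspondingly close to a confined operator.

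Lemma~\ref{barrier} with schedule (a) carries this confinement to $\mathcal B(1.1\,\mathbf r^*)$. Schedule (b) carries confinement to $\mathcal B(1.1\,\mathbf r^*)$ back to the same set, and keeps the read-out in $\mathcal B(1.21\,\mathbf r^*)$ at intermediate times. We repeat (b). Each application lasts longer than a unit of time and adds $4e^{-N^{1/4}/4}$ to the error. The total error at time $t$ is at most $C(1+t)e^{-N^{1/4}/4}$, which proves (i).

For (ii), put $\mathcal B=\mathcal B(1.21\,\mathbf r^*)$. As in \eqref{gentle}, $E_S\rho(t)E_S$ is within $2\Pr_{\rho(t)}(\mathcal B^c)^{1/2}$ of an operator confined to $S\cap\mathcal B$. Use \eqref{W} with $\mathbf r(s)=1.21\,e^{-c_2\eps^2s}\,\mathbf r^*$ and a fourth factor, given by
\[
Y_4=\mathrm{dist}(\theta-\theta_0-s,\tau\mathbb Z)^2,\qquad r_4=(\delta+C\eps^2s)^2 .
\]
It satisfies \eqref{admissible} by \eqref{fast}, and $1.1\,r_4\le4\delta^2$ for $s\le c\eps^{-2}$. Lemma~\ref{barrier} gives (ii).
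\end{proof}

\section{Discussion}\label{sec:disc}

Equation \eqref{slow} explains why the disorder-averaged equations do not capture the pinning. In those equations $g$ is absent, and $\mathcal N$ vanishes on the coordinate axes. Correspondingly, for every $p\ge2$ and every $s$ they have the exact solutions
\[
z_1\pm z_2=\gamma(t\pm s),\qquad z_3=\dots=z_p=0 .
\]
As $s$ runs from $0$ to $\tau/4$, these orbits connect the LC of the first pattern to that of the second. A small second overlap therefore need not decay, although the numerics of Ref.~\cite{Rotondo} suggested that it does. When $p$ is large, the crosstalk points far from every axis, and it pushes the state to a place where the cubic force is restoring in all directions. When $p=2$, it can only push along the connecting family.

\begin{proposition}\label{two}
Let $p=2$, and let $(\beta,\Omega)$ satisfy \eqref{region} and $\kappa_0\ne0$. Start from the configuration $\xi^1$. Put $g=N^{-1}\sum_j\xi_j^1\xi_j^2$ and $t_*=\tau/(4|\kappa_0g|)$, which is of order $\sqrt N$ in probability. As $N\to\infty$, the read-out at time $t_*$ satisfies $z_1\to0$ and $\mathrm{dist}(z_2,\gamma)\to0$ in probability.
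\end{proposition}

\begin{proof}
The variable $\sqrt Ng$ is asymptotically standard normal, so we may assume that $\sqrt N|g|$ lies between two positive constants. Condition \eqref{D1} is automatic for $p=2$. Under the flow of $b$, the variables $z_\pm=(z_1\pm z_2)/(1\pm g)$ follow the planar equation at the inverse temperatures $\beta(1\pm g)$. Their initial read-outs tend to $(1,0)$ in probability.

Let $\Theta_\pm$, $A_\pm$ and $\tau_\pm$ be the coordinates and periods at these temperatures, and fix a small $\delta$. Build $W_t$ as in \eqref{W} from four variables. Two of them are $A_\pm(z_\pm)^2$, with thresholds that decay at the rate $\bar d$ from a large constant to $\delta^2$ and then stay there. The other two are $\mathrm{dist}(\Theta_\pm(z_\pm)-\Theta_\pm(1,0)-t,\tau_\pm\mathbb Z)^2$, with thresholds $\delta^2$. By \eqref{iso}, this is a barrier with $\ell=O(1)$, and \eqref{small} holds for $t_1=t_*$ and large $N$.

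Since $\delta$ is arbitrary, Lemma~\ref{barrier} shows that $z_\pm$ follow their planar trajectories up to $o(1)$ at time $t_*$. By \eqref{k0}, $t_*(1/\tau_+-1/\tau_-)=\pm1/2+o(1)$. The two trajectories are then half a period apart, so $z_-=-z_++o(1)$. Hence $z_1=o(1)$ and $z_2=z_++o(1)$.
\end{proof}

Theorem~\ref{main} does not claim that the phase of the oscillation remains predictable up to the time $\exp(cN^{1/4})$. It is therefore compatible with the damping of averaged overlaps seen in simulations \cite{Torres}. What is preserved is the identity of the pattern, together with the motion along its cycle.

\section{Conclusions}

At regular points of the region \eqref{region}, the LCs of the open quantum Hopfield NN form an associative memory for the exact finite-size dynamics. When $p_0\le p\le\alpha_0N$, with probability $1-O(1/p)$, all patterns are retrieved from corrupted cues and retained for a stretched exponential time. The crosstalk pins each LC, and determines the residual overlaps through Eq.~\eqref{pinned}.

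Several questions remain open. We have not proved that $\kappa_3>0$ in the bounded part of \eqref{region} left out by Proposition~\ref{regular}, nor that $\kappa_0$ has no zeros. We have not treated the part of the LC phase outside \eqref{region}. The critical load, the smallest admissible $p_0$ and the optimal exponent of the lifetime are also unknown.

\end{document}
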